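\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\dc}{dc}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\gap}{gap}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
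\newcommand{\cX}{\mathcal X}
\newcommand{\elu}{\mathfrak e}
\newcommand{\str}{\mathfrak s}
\newcommand{\tval}{\theta_{\mathrm{val}}}
\newcommand{\tpol}{\theta_{\mathrm{pol}}}

\title{\huge Instance-Dependent High-Probability Regret Bounds for Feel-Good Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known high-probability regret bounds for feel-good Thompson sampling (FGTS) grow as $\sqrt T$ even on easy instances. They are governed by a worst-case decoupling coefficient, which the algorithm must also know. We remove these limitations with a variant of FGTS that caps its exploration term and sets the weight of that term from a second posterior sample. Its one parameter $\beta$ bounds the log inverse prior mass near the true reward function and a confidence term. For arbitrary contexts $x_t$, its regret is $O\big(\sqrt{\beta\sum_t(1+\dc(x_t))}\big)$ with high probability, where $\dc(x_t)$ is the unknown decoupling coefficient at $x_t$. If the best action leads by an unknown gap $\Delta$, the same algorithm has regret $O(\elu\beta/\Delta)$, where $\elu$ is the eluder dimension. If the contexts are also i.i.d., its regret is $O(\tval\beta\log T/\Delta)$, where $\tval$ is the value disagreement coefficient. The best earlier bound in terms of $\tval$ has an additional factor equal to the number of actions. A lower bound shows that the first two rates are optimal up to constants, and the third up to $\log T$.
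\end{abstract}

\section{Introduction}

A contextual bandit learner acts in a stream of contexts and sees only the rewards of its own choices. When the mean reward belongs to a known function class, a natural strategy is Thompson sampling, which draws a function from a posterior and acts as though the draw were correct. Feel-good Thompson sampling (FGTS) tilts this posterior toward functions that promise large rewards. The tilt yields frequentist guarantees for general classes and arbitrary action sets \citep{zhang2022feel}.

\citet{li2026high} recently showed that these guarantees hold with high probability. Let $D$ be the log inverse prior mass near the true function $f_*$. Their two main theorems bound the regret, at failure probability $\delta$, by expressions with leading terms
\begin{align}
\sqrt{T\kappa D}+\sqrt{T\kappa/D}\,\log(1/\delta),\label{eq:old}
\end{align}
where $\kappa$ is one of two decoupling coefficients. These bounds describe the worst case. One difficult context determines the price of all $T$ rounds, and the rate stays $\sqrt T$ when the best action is well separated from the others. The tuning also uses $\kappa$, which depends on $f_*$. Logarithmic regret under a gap is known for other algorithms, but those bounds scale with the eluder dimension or with the number of actions \citep{foster2021instance}, and a main attraction of FGTS is that it needs neither. We therefore ask:
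\begin{center}
\emph{Can FGTS keep its worst-case guarantee and adapt to the instance,\\ without paying for the number of actions or the eluder dimension?}
\end{center}

There are two difficulties. First, the right weight for the feel-good term ranges from a constant to $T^{-1/2}$ or less, depending on quantities that the learner cannot see. Second, on an easy instance the mistakes come from a very small part of the posterior. The usual decoupling argument compares two independent samples, so it detects this part only at second order in its mass.

We reward each function for the regret that it attributes to the learner, cap the total reward, and halve its weight whenever fresh posterior samples have attributed enough regret. Outside a small failure event, the current weight then gives an observable upper bound on the true regret. This resolves the first difficulty. For the second, we split the class into $O(\log T)$ groups whose members reach the cap at about the same time. We then show that the posterior contracts within each group, even one that carries very little mass.

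With $\beta$ of order $D+\log(T/\delta)$, the resulting algorithm satisfies each of the following bounds with probability at least $1-\delta$:
\begin{align*}
\Regret(T)=\begin{cases}
O\big(\sqrt{\beta\sum_{t}(1+\dc(x_t))}\big)&\text{for arbitrary contexts},\\
O\big((1+\elu)\beta/\Delta\big)&\text{for arbitrary contexts with gap }\Delta,\\
O\big((1+\tval)\beta\log(2T)/\Delta\big)&\text{for i.i.d.\ contexts with gap }\Delta.
\end{cases}
\end{align*}
The algorithm is not told $\dc$, $\elu$, $\tval$, $\Delta$, or which case applies. The theorem behind the first line needs only $\log\log T$ in place of $\log T$ in $\beta$, and up to that term it recovers the rates of both theorems of \citet{li2026high}. To our knowledge, the third line was not known for any algorithm. It gives polylogarithmic regret on problems where \eqref{eq:old} and the earlier gap-dependent bounds are all at least $\sqrt T$.

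\section{Related Work}

\paragraph{Feel-good Thompson sampling.}
The cumulative feel-good term and the decoupling coefficient are due to \citet{zhang2022feel}, and the current-step term to \citet{dann2021provably}. \citet{li2025variance} gave a variance-aware version that does not need the horizon but is still tuned with the decoupling coefficient. \citet{foster2023model} used optimistic posteriors to obtain high-probability bounds within the decision-estimation framework. From \citet{li2026high} we take two steps of the analysis: treating the posterior normalizer as an exponential supermartingale, and bounding it from below by Jensen's inequality. Tilting a model by the regret it predicts, rather than by its optimal value, appears in the model-index algorithms of \citet{xu2023bayesian}, and in a related form in the dueling algorithm of \citet{li2024feel}.

\paragraph{Gap-dependent guarantees under general function approximation.}
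The closest work is that of \citet{foster2021instance}. For i.i.d.\ contexts, $K$ actions and a finite class $\cF$, two versions of their algorithm AdaCB have expected regret
\begin{align}
\tilde O\Big(\frac{K\,\tval\log|\cF|}{\Delta}\Big)\qquad\text{and}\qquad
\tilde O\Big(\min_{\varepsilon}\Big\{\varepsilon\Delta T+\frac{K\,\tpol(\varepsilon)\log|\cF|}{\Delta}\Big\}\Big).\label{eq:adacb}
\end{align}
Theorem~\ref{thm:iid} removes $K$ from the first bound and replaces it by $\dc\le K$ in the second. For arbitrary contexts, optimistic algorithms attain $\tilde O(\elu\log|\cF|/\Delta)$ \citep{russo2013eluder,foster2021instance}, but their worst-case bound also depends on $\elu$. \citet{sekhari2023contextual} combine a worst-case bound with an eluder-based gap bound for preference feedback, at a cost polynomial in $K$. A separate line of work seeks the optimal coefficient of $\log T$ \citep{wagenmaker2023instance}. That coefficient can be smaller than ours, and it comes with lower-order terms that depend on further properties of the class.

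\paragraph{Adaptive tuning.}
Reducing a learning rate when an observable sum exhausts a budget is the mechanism of AdaHedge \citep{vanerven2011adaptive}. \citet{foster2020adapting} adapt to the average dimension of linear action sets, which the learner observes. \citet{kirschner2023regret} tune exploration online in structured bandits by solving a saddle-point problem in each round. Our rule uses one additional posterior sample per round.

\section{Preliminaries}

\subsection{Contextual Bandits}

We work in the model of \citet{li2026high}, and regard the feasible action set $\cA(x)\subseteq\cA$ as part of the context $x\in\cX$. In round $t\le T$ the learner sees $x_t$, plays $a_t\in\cA(x_t)$, and observes $r_t=f_*(z_t)+\epsilon_t$, where $z_t=(x_t,a_t)$. The function $f_*$ lies in a known class $\cF$ of functions with values in $[-1,1]$.

Let $\cH_t$ be the $\sigma$-field of everything up to the end of round $t$. Let $\cG_t$ contain $\cH_{t-1}$, the context $x_t$ and the learner's random draws in round $t$. Contexts may depend on the past in any way. We call them i.i.d.\ if each $x_t$ has a fixed law $\mu$ and is independent of $\cH_{t-1}$.

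\begin{assumption}\label{ass:noise}
For all $t$ and $s\in\RR$, $\EE[\exp(s\epsilon_t)\mid\cG_t]\le\exp(s^2/8)$ almost surely.
\end{assumption}

Let $a_f(x)$ maximize $f(x,\cdot)$ over $\cA(x)$, with fixed tie-breaking, and put $a_*=a_{f_*}$. We assume that maxima are attained and that all sets and selections below are measurable. Define
\begin{align*}
g_f=f-f_*\in[-2,2],\qquad \rho_f(x,a)=f(x,a_f(x))-f(x,a)\in[0,2].
\end{align*}
Thus $\rho_f(z_t)$ is the regret that $f$ attributes to round $t$, and $\Regret(n)=\sum_{t\le n}\rho_{f_*}(z_t)$.

\paragraph{Gaps.}
Let $\gap(x)=\inf\{\rho_{f_*}(x,a):a\in\cA(x),\ a\ne a_*(x)\}$, and let $N_\Delta$ be the number of rounds $t\le T$ with $\gap(x_t)<\Delta$. An instance has gap $\Delta$ if $N_\Delta=0$.

\paragraph{Linear rewards.}
The linear class consists of the functions $\langle\vartheta,\phi(x,a)\rangle$ with $\vartheta$ in the unit ball of $\RR^d$, for a known feature map $\phi$ into that ball.

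\subsection{Feel-Good Thompson Sampling}\label{sec:alg}

Given a prior $p_0$, FGTS samples from a density proportional to $p_0(f)\exp(-\eta\sum_{s<t}(r_s-f(z_s))^2)$ times the exponential of a bonus. The bonus is $\lambda\sum_{s<t}\max_af(x_s,a)$ in the cumulative variant and $\lambda\max_af(x_t,a)$ in the current-step variant.

Our variant, \emph{capped FGTS}, has one parameter $\beta\ge2$. It runs in stages $j=1,2,\ldots$ with weights $\lambda_j=2^{-j-1}$. Let $\cT_j$ be the set of rounds in stage $j$. A round $t\in\cT_j$ proceeds as follows.
\begin{enumerate}
\item Draw $f_t$ and $f_t'$ independently from
\begin{align}
p_t(f)\propto p_0(f)\exp\bigg(-\sum_{s<t}(r_s-f(z_s))^2+\min\Big\{\lambda_j\sum_{s\in\cT_j,\,s<t}\rho_f(z_s),\ 12\beta\Big\}\bigg).\label{eq:posterior}
\end{align}
\item Play $a_t=a_{f_t}(x_t)$, observe $r_t$, and record $Y_t=\rho_{f_t'}(z_t)$.
\item End the stage if $\sum_{s\in\cT_j,\,s\le t}Y_s\ge B_j$, where $B_j=\beta/\lambda_j$.
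\end{enumerate}
A new stage resets the bonus and keeps all reward observations. Note that $p_t$ does not depend on $x_t$. Since $Y_t\le2$, there are at most $J=\lceil\log_2T\rceil+1$ stages.

The purpose of the cap is to let the data refute a function permanently. Without it, a wrong but optimistic function keeps collecting bonus and has to be tested again and again.

\section{Main Results}

\subsection{Complexity Measures and Prior Coverage}

All of the following quantities are taken at the true function $f_*$. The first definition recalls the coefficients used by \citet{li2026high}, with the first one stated separately for each context.

\begin{definition}\label{def:dc}
The coefficient $\dc(x)\in[0,\infty]$ is the least number such that, for all $\gamma>0$ and all laws $P$ on $\cF\times\cA(x)$,
\begin{align*}
\EE\,g_f(x,a)\le\frac{\dc(x)}{4\gamma}+\gamma\,\EE\,g_{f'}(x,a)^2,
\end{align*}
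where $(f,a)$ and $(f',a')$ are independent with law $P$. We put $\dc=\sup_x\dc(x)$. The coefficient $\dc_T$ is the least nonnegative number such that, for all $\gamma\in(0,1]$ and all sequences $(f_t,z_t)_{t\le T}$,
\begin{align*}
\sum_tg_{f_t}(z_t)\le\frac{\dc_T}{4\gamma}+\gamma\sum_t\sum_{s<t}g_{f_t}(z_s)^2.
\end{align*}
\end{definition}

Our first theorem uses a smaller quantity. It is an offset form of the information ratio of \citet{russo2016information}, with errors measured from $f_*$.

\begin{definition}
For $\gamma>0$, let
\begin{align*}
\varphi(x,\gamma)=\sup_q\ \EE_{f,f'\sim q}\big[\rho_{f'}(x,a_f(x))-\gamma\,g_{f'}(x,a_f(x))^2\big],
\end{align*}
where $q$ ranges over laws on $\cF$ and $f,f'$ are independent.
\end{definition}

The gap-dependent bounds use the measures of \citet{russo2013eluder} and \citet{foster2021instance}. The star number originates in active learning \citep{hanneke2015minimax}.

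\begin{definition}
The eluder dimension $\elu(\alpha)$ is the largest $m$ for which there are $u\ge\alpha$ and pairs $(f_i,z_i)_{i\le m}$ with $|g_{f_i}(z_i)|>u$ and $\sum_{k<i}g_{f_i}(z_k)^2\le u^2$ for all $i$. The star number $\str(\alpha)$ is defined in the same way with $\sum_{k\ne i}$ in place of $\sum_{k<i}$. For a context law $\mu$, the value and policy disagreement coefficients are
\begin{align*}
\tval(\alpha)&=\sup_{\nu}\ \sup_{u\ge\alpha,\ \sigma\ge\sqrt{\beta/T}}\ \frac{u^2}{\sigma^2}\,\nu\big\{z:\exists f\in\cF,\ |g_f(z)|>u,\ \|g_f\|_\nu\le\sigma\big\},\\
\tpol(\varepsilon)&=\sup_{\varepsilon'\ge\varepsilon}\ \frac1{\varepsilon'}\,\mu\big\{x:\exists f\in\cF,\ a_f(x)\ne a_*(x),\ \mu(a_f\ne a_*)\le\varepsilon'\big\}.
\end{align*}
Here $\nu$ ranges over laws of feasible pairs with context marginal $\mu$, and $\|\cdot\|_\nu$ is the $L^2(\nu)$ norm.
\end{definition}

\begin{proposition}\label{prop:relations}
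\emph{(a)} We have $0\le\varphi(x,\gamma)\le\min\{2,(1+\dc(x))/(2\gamma)\}$. For $\gamma\le T$ we also have $\varphi(x,\gamma)\le(1+\dc_T)/(2\gamma)$.
\emph{(b)} For every $\mu$, we have $\tval(\alpha)\le4\str(\alpha)\le4\elu(\alpha)$.
\end{proposition}

\paragraph{Prior coverage.}
As in \citet{li2026high}, put
\begin{align*}
\cF_{1/T}=\{f\in\cF:\|g_f\|_\infty\le1/T\},\qquad D=\log\big(1/p_0(\cF_{1/T})\big).
\end{align*}
The algorithm needs only an upper bound on $D$. Uniform priors give $D\le\log|\cF|$ for a finite class and $D\le d\log(2T)$ for the linear class. Below, $C$ is a universal constant and $\delta\in(0,1)$.

\subsection{Arbitrary Contexts}

\begin{theorem}\label{thm:adaptive}
Under Assumption~\ref{ass:noise}, run capped FGTS with $\beta\ge\max\{2,D,\log(4J/\delta)\}$. With probability at least $1-\delta$, for all $n\le T$,
\begin{align}
\Regret(n)\le C\inf_{\gamma\ge1}\Big\{\gamma\beta+\sum_{t\le n}\varphi(x_t,\gamma)\Big\}.\label{eq:oracle}
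\end{align}
On the same event, $\Regret(n)\le22B_j$ whenever $n\in\cT_j$, and
\begin{align}
\Regret(T)\le C\sqrt{\beta\cdot\min\Big\{\sum_{t\le T}\big(1+\dc(x_t)\big),\ T(1+\dc_T)\Big\}}.\label{eq:sqrt}
\end{align}
\end{theorem}

By the AM--GM inequality, \eqref{eq:old} is at least of order $\sqrt{T\kappa(D+\log(1/\delta))}$. For $\kappa\ge1$, the bound \eqref{eq:sqrt} therefore recovers both results of \citet{li2026high} with one algorithm, up to constants and the term $\log J=O(\log\log T)$ in $\beta$. It can be much smaller, because the maximum over contexts becomes an average. By \eqref{eq:oracle}, a round with $\dc(x_t)=\infty$ adds only $O(1)$.

\begin{theorem}\label{thm:eluder}
Under Assumption~\ref{ass:noise}, run capped FGTS with $\beta\ge\max\{D,\log(128T/\delta)\}$. For each $\Delta\in(0,1]$, with probability at least $1-\delta$,
\begin{align*}
\Regret(T)\le C\Big(\Delta N_\Delta+\frac{(1+\elu(\Delta/1000))\,\beta}{\Delta}\Big).
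\end{align*}
\end{theorem}

\paragraph{Implications for linear bandits.}
Let $k_t\le d$ be the dimension spanned by the features available in round $t$. The covariance argument of \citet{zhang2022feel} gives $\dc(x_t)\le k_t$, and \citet{russo2013eluder} show that $\elu(\alpha)=O(d\log(2/\alpha))$ for $\alpha\le1$. With $\beta$ of order $d\log(2T)+\log(1/\delta)$, the regret is
\begin{align*}
O\Big(\sqrt{\beta\textstyle\sum_t(1+k_t)}\Big)\le O\big(d\sqrt{T\log(2T)}+\sqrt{dT\log(1/\delta)}\big).
\end{align*}
On instances with gap $\Delta$ it is also $O(d\beta\log(2/\Delta)/\Delta)$, which is logarithmic in $T$.

\subsection{Stochastic Contexts}

\begin{theorem}\label{thm:iid}
Under Assumption~\ref{ass:noise}, suppose that the contexts are i.i.d., and run capped FGTS with $\beta\ge\max\{D,\log(128T/\delta)\}$. For each $\Delta\in(0,1]$ and $\varepsilon\in[1/T,1]$, both of the following hold with probability at least $1-\delta$:
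\begin{align}
\Regret(T)&\le C\Big(\Delta N_\Delta+\frac{(1+\tval(\Delta/1000))\,\beta\log(2T)}{\Delta}\Big),\label{eq:val}\\
\Regret(T)&\le C\Big(\Delta N_\Delta+\varepsilon\Delta T+\frac{(1+\dc\cdot\tpol(\varepsilon))\,\beta\log^2(2T)}{\Delta}\Big).\label{eq:pol}
\end{align}
\end{theorem}

Neither bound has the factor $K$ of \eqref{eq:adacb}, and both allow infinite action sets. We evaluate $\tval$ at a smaller constant multiple of $\Delta$ than \citet{foster2021instance} do. By Proposition~\ref{prop:relations}, the star number can replace $\tval$ in \eqref{eq:val} for every context law. The term $\Delta N_\Delta$ lets the bounds apply when some contexts have small gaps.

\paragraph{Implications for threshold rewards.}
Suppose that the reward jumps when a known score $\psi$ crosses an unknown level:
\begin{align*}
f_\tau(x,a)=f_{\mathrm{base}}(x,a)+\tfrac12\ind\{\psi(x,a)\ge\tau\}.
\end{align*}
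Here $|f_{\mathrm{base}}|\le1/2$ is known and $\tau$ ranges over a grid of $M$ values. Each error $g_f$ has magnitude $1/2$ on an interval of scores that ends at the true level, and vanishes elsewhere. A star thus has at most one point on each side of that level, so $\str(\alpha)\le2$ for every $f_*$. If the scores meet every cell of the grid, listing the cells from the outside inward shows that $\elu(\alpha)\ge M-1$ for $\alpha<1/2$.

On an instance with i.i.d.\ contexts and gap $\Delta$, Theorem~\ref{thm:iid} gives regret $O(\log(2T)\log(2MT/\delta)/\Delta)$. When $K=M=T$, the eluder bound and \eqref{eq:adacb} are at least linear in $T$, and \eqref{eq:old} is at least of order $\sqrt T$.

\subsection{Lower Bound}

\begin{proposition}\label{prop:lower}
Let $d_1,\ldots,d_T$ be powers of two with maximum $M$. Let $\gamma>0$, $\delta\le1/16$, and $R=\frac12\sum_t\min\{1,d_t/\gamma\}$. There are a class $\{f^{(0)},\ldots,f^{(M)}\}$ and a fixed context sequence, with $\dc(x_t)\le d_t$ whichever member is true, for which the following holds under $N(0,1/4)$ noise. Suppose that under $f^{(0)}$ an algorithm has $\PP(\Regret(T)\le B)\ge1/2$, where
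\begin{align*}
B<\min\{R,\ \gamma\log(1/\delta)/32\}.
\end{align*}
Then $\PP(\Regret(T)>R)>\delta$ under some $f^{(i)}$.
\end{proposition}

Take $M$ and $T$ at most polynomial in $1/\delta$, so that $\beta=O(\log(1/\delta))$ is admissible. Choose $\gamma$ to make $R$ equal to $\gamma\log(1/\delta)/32$. The lower bound then matches the minimum of \eqref{eq:oracle} and $2T$ up to a constant, for every sequence $(d_t)$.

Next take $d_t=d$ and $\gamma=d/\Delta$. The construction then has one context, gap $\Delta$ and $\elu\le d$, and the lower bound is of order $\min\{\Delta T,\ d\beta/\Delta\}$. Hence Theorem~\ref{thm:eluder} is tight up to a constant, and \eqref{eq:val} up to $\log T$.

This case also explains why our algorithm takes $\delta$ as an input, while those of \citet{li2026high} do not. Polylogarithmic median regret under $f^{(0)}$ forces linear regret with probability $\exp(-\mathrm{polylog}\,T)$ under another member. No single algorithm can therefore satisfy the gap-dependent bounds for all $\delta$ at once. \citet{simchi2023regret} study such trade-offs for multi-armed bandits.

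\section{Highlights of Proof}

Let $G_t$ and $\ell_t$ be the conditional means of $Y_t$ and $g_{f_t'}(z_t)^2$. The first is the regret that the posterior expects, and the second is the squared error that appears in decoupling.

\subsection{An observable bound on the regret}

Consider the normalizer of \eqref{eq:posterior}, divided by the likelihood of $f_*$. In one round its conditional mean grows by a factor of at most $\exp(2\lambda_jG_t-\ell_t/5)$. The stopping rule keeps $\lambda_j\sum_{t\in\cT_j}G_t$ of order $\beta$. The normalizer is also at least $e^{-3\beta}$ times the exponential of the bonus of $f_*$, and that bonus is the capped value of $\lambda_j$ times the true regret in the stage. Comparing the two estimates shows that $f_*$ stays below the cap and that
\begin{align*}
\sum_{t\in\cT_j}\rho_{f_*}(z_t)=O(B_j),\qquad\sum_{t\in\cT_j}\ell_t=O(\beta).
\end{align*}
This step uses no complexity measure other than $D$. The other measures enter only to show that a stage with a large budget $B_j$ cannot finish, which is why the algorithm does not need to know them.

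\subsection{Localizing the posterior}

Under a gap, bounding $G_t$ reduces to controlling rounds in which $f_t$ selects a suboptimal action and overestimates it by order $\Delta$. If the functions that do so have posterior mass $w$, decoupling extracts only order $w^2$ from $\ell_t$. We would like to repeat the normalizer argument on these functions alone, which would recover order $w$. The obstacle is that their bonuses could grow at different times, so that the restricted normalizer is replenished again and again.

For i.i.d.\ contexts we show that this happens only $O(\log T)$ times. We construct a function $c(x,f)$, independent of the action, such that
\begin{align*}
|\rho_f(x,a)-c(x,f)|\le\rho_{f_*}(x,a)+2\Delta\ind\{a\ne a_*(x)\}+\frac{g_f(x,a)^2}{4\Delta}.
\end{align*}
The first two terms are controlled by the regret, and the likelihood absorbs the third. Whatever the learner plays, $f$ is therefore capped or refuted after about $B_j/\EE_\mu c(x,f)$ rounds of the stage. We group functions by the dyadic size of $\EE_\mu c(x,f)$. The bonus can raise the log normalizer of each group by only $O(\beta)$, so the squared error under the posterior \emph{conditioned on that group} sums to $O(\beta)$ while the group has nonnegligible mass. The disagreement coefficients turn this estimate into Theorem~\ref{thm:iid}.

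\section{Conclusion}

Capping the feel-good term and tuning it from a second sample preserves the high-probability rates of FGTS and makes them adaptive. One algorithm pays for the decoupling coefficients of the contexts it meets and has polylogarithmic regret under a gap. For i.i.d.\ contexts, this gap-dependent guarantee involves neither the number of actions nor the eluder dimension.

The results concern the modified posterior \eqref{eq:posterior} and assume exact sampling from it. We have not optimized the constants. It remains open whether the factor $\log(2T)$ in \eqref{eq:val} can be removed, and whether the localization argument extends to reinforcement learning.

\appendix

\section{Proof of Main Results}\label{app:main}

We write $\EE_t$ for conditional expectation given $(\cH_{t-1},x_t)$ in the proofs of Theorems~\ref{thm:adaptive} and~\ref{thm:eluder}, and given $\cH_{t-1}$ in the proof of Theorem~\ref{thm:iid}. Lemmas~\ref{lem:stage} and~\ref{lem:gap} hold under either convention. Put $G_t=\EE_tY_t$ and $\ell_t=\EE_t\,g_{f_t'}(z_t)^2$. For $0\le n\le T$, define
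\begin{align*}
L_n(f)=\exp\Big(\sum_{s\le n}\big[2\epsilon_sg_f(z_s)-g_f(z_s)^2\big]\Big),\qquad
b_n^j(f)=\min\Big\{\lambda_j\sum_{s\in\cT_j,\,s\le n}\rho_f(z_s),\ 12\beta\Big\},
\end{align*}
and $Z_n^j=\int L_ne^{b_n^j}\,dp_0$. The event $\{t\in\cT_j\}$ belongs to $\cH_{t-1}$, and on it $p_t=L_{t-1}e^{b_{t-1}^j}p_0/Z_{t-1}^j$. For each fixed $f$, Assumption~\ref{ass:noise} gives
\begin{align}
\EE[L_t(f)\mid\cG_t]\le L_{t-1}(f)\exp(-g_f(z_t)^2/2).\label{eq:noise}
\end{align}
A stage is \emph{complete} if its stopping condition is met by round $T$.

\subsection{Proof of Theorem~\ref{thm:adaptive}}

\begin{proof}
The following lemma describes a single stage.

\begin{lemma}\label{lem:stage}
Let $\beta\ge\max\{2,D\}$. There is an event $\cE$ of probability at least $1-4Je^{-\beta}$ on which:
\begin{enumerate}
\item[(i)] $\int L_n\,dp_0\ge e^{-3\beta}$ for all $n\le T$, and hence $p_t\le e^{15\beta}L_{t-1}\,p_0$ for all $t$;
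\item[(ii)] every stage satisfies $\sum_{t\in\cT_j}\rho_{f_*}(z_t)\le11B_j$ and $\sum_{t\in\cT_j}\ell_t\le55\beta$;
\item[(iii)] every complete stage satisfies $B_j\le4\sum_{t\in\cT_j}G_t$.
\end{enumerate}
\end{lemma}

Work on $\cE$. The budgets double, so (ii) gives $\Regret(n)\le22B_j$ for $n\in\cT_j$. In the first stage the regret is at most $11B_1=44\beta$. Therefore
\begin{align}
\Regret(n)\le44\max\big(\{\beta\}\cup\{B_j:\text{stage $j$ is completed before round }n\}\big).\label{eq:reduce}
\end{align}
By the definition of $\varphi$, we have $G_t\le\varphi(x_t,\gamma)+\gamma\ell_t$ for every $\gamma>0$. Since $\varphi\ge0$, parts (ii) and (iii) show that a stage completed before round $n$ satisfies
\begin{align*}
B_j\le4\sum_{t\le n}\varphi(x_t,\gamma)+220\gamma\beta.
\end{align*}
Together with \eqref{eq:reduce}, this proves \eqref{eq:oracle}.

Let $\Lambda\ge T$ be the minimum in \eqref{eq:sqrt}, and take $\gamma=\sqrt{\Lambda/\beta}$. If $1\le\gamma\le T$, then \eqref{eq:sqrt} follows from \eqref{eq:oracle} and Proposition~\ref{prop:relations}(a). Otherwise $\sqrt{\beta\Lambda}\ge T$, and it follows from $\Regret(T)\le2T$.
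\end{proof}

\subsection{Proof of Theorem~\ref{thm:eluder}}

\begin{proof}
Put $\alpha=\Delta/1000$ and
\begin{align*}
m_t=\ind\{a_t\ne a_*(x_t)\},\qquad w_t=\EE_t\,m_t,\qquad V_t=\EE_t\big[m_t\,(g_{f_t}(z_t)-\alpha)_+\big].
\end{align*}
The next lemma reduces the problem to bounding $V_t$.

\begin{lemma}\label{lem:gap}
On $\cE$, outside an event of probability $Je^{-\beta}$, every complete stage satisfies
\begin{align*}
B_j\le\Delta N_\Delta+\frac{113\beta}{\alpha}+8\sum_{t\in\cT_j}(V_t-2\alpha w_t).
\end{align*}
\end{lemma}

Write $Q_n(f)=\sum_{s\le n}g_f(z_s)^2$. By \eqref{eq:noise}, $U_n=\int L_ne^{Q_n/2}\,dp_0$ is a supermartingale with $U_0=1$. By Lemma~\ref{lem:ville}, it never exceeds $e^\beta$, except with probability $e^{-\beta}$. On the $\cH_{t-1}$-measurable event that $U_{t-1}\le e^\beta$ and $\int L_{t-1}\,dp_0\ge e^{-3\beta}$, we have
\begin{align*}
p_t\{f:Q_{t-1}(f)>34\beta\}\le e^{15\beta}e^{-17\beta}U_{t-1}\le e^{-\beta}.
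\end{align*}
Thus on $\cE$, outside an event of probability $(T+1)e^{-\beta}$, we have $Q_{t-1}(f_t)\le34\beta$ for all $t$. Lemma~\ref{lem:count} then gives $\sum_t(g_{f_t}(z_t)-\alpha)_+\le35\beta\,\elu(\alpha)/\alpha$. By Lemma~\ref{lem:conc}, except with a further probability $e^{-\beta}$,
\begin{align*}
\sum_{t\le T}V_t\le\frac{70\beta\,\elu(\alpha)}{\alpha}+4\beta.
\end{align*}
Lemma~\ref{lem:gap} and \eqref{eq:reduce} now give the stated bound. Since $J\le T$, the total failure probability is at most $(5J+T+2)e^{-\beta}\le8Te^{-\beta}\le\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iid}}

\begin{proof}
We keep the notation $\alpha,m_t,w_t,V_t$, now conditioning on $\cH_{t-1}$ only. Let $\nu_t$ be the law of $z_t$ given $\cH_{t-1}$. Under this conditioning $f_t\sim p_t$ and $x_t\sim\mu$ are independent. The main step is the following lemma.

\begin{lemma}\label{lem:local}
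Suppose that the contexts are i.i.d.\ and $\beta\ge\max\{2,D,\log T\}$. Fix $j$ with $\lambda_j\le\Delta$ and a finite family $\Omega$ of weights $\omega:\cF\to[0,1]$. There are disjoint $\cH_{t-1}$-measurable sets $S_{1,t},\ldots,S_{J,t}\subseteq\cF$ with the following property. Define, with $0/0=0$,
\begin{align*}
v_t(i,\omega)=\int_{S_{i,t}}\omega\,dp_t,\qquad
I_t(i,\omega)=\frac1{v_t(i,\omega)}\int_{S_{i,t}}\omega(f)\,\|g_f\|_{\nu_t}^2\,dp_t(f).
\end{align*}
On $\cE\cap\{\Delta N_\Delta\le B_j\}$, outside an event of probability $(1+J|\Omega|)e^{-\beta}$,
\begin{align}
p_t\Big(\cF\setminus\bigcup_iS_{i,t}\Big)&\le1/T&&\text{for all }t\in\cT_j,\label{eq:leftover}\\
\sum_{t\in\cT_j}I_t(i,\omega)\,\ind\{v_t(i,\omega)>1/T\}&\le4426\beta&&\text{for all }i\le J,\ \omega\in\Omega.\label{eq:localinfo}
\end{align}
\end{lemma}

We use $J+1$ weights. The first is
\begin{align*}
\omega_0(f)=\tfrac12\,\EE_{x\sim\mu}\big[\ind\{a_f(x)\ne a_*(x)\}\,(g_f(x,a_f(x))-\alpha)_+\big].
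\end{align*}
For $1\le l\le J$, put $\varepsilon_l=2^{l-1}\varepsilon$, so that $\varepsilon_J\ge1$. Partition $\cF$ into $\cD_1=\{f:\mu(a_f\ne a_*)\le\varepsilon\}$ and $\cD_l=\{f:\varepsilon_l/2<\mu(a_f\ne a_*)\le\varepsilon_l\}$ for $l\ge2$. Let $\omega_l$ be the indicator of $\cD_l$.

Apply Lemmas~\ref{lem:stage} and~\ref{lem:gap}, and apply Lemma~\ref{lem:local} to each $j\le J$ with $\lambda_j\le\Delta$. Since $J^3\le4\cdot2^J\le16T$, the total failure probability is at most
\begin{align*}
(6J+J^2+J^3)e^{-\beta}\le8J^3e^{-\beta}\le\delta.
\end{align*}
By \eqref{eq:reduce}, it suffices to bound $B_j$ for a complete stage. If $\lambda_j>\Delta$, then $B_j<\beta/\Delta$. If $B_j<\Delta N_\Delta$, there is nothing to prove. We may therefore assume \eqref{eq:leftover} and \eqref{eq:localinfo}.

\paragraph{The value disagreement bound.}
We have $V_t=2\int\omega_0\,dp_t$. Fix $i$ and $t$, abbreviate $v=v_t(i,\omega_0)$ and $I=I_t(i,\omega_0)$, and put $\sigma^2=2I+\beta/T$. By Markov's inequality, the functions with $\|g_f\|_{\nu_t}\le\sigma$ contribute at least half of $v$. Hence
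\begin{align*}
v&\le\EE_t\big[(g_{f_t}(z_t)-\alpha)_+\,\ind\{\|g_{f_t}\|_{\nu_t}\le\sigma\}\big]\\
&\le\int_\alpha^2\nu_t\big\{z:\exists f\in\cF,\ |g_f(z)|>u,\ \|g_f\|_{\nu_t}\le\sigma\big\}\,du
\le\frac{\tval(\alpha)}{\alpha}\Big(2I+\frac\beta T\Big).
\end{align*}
Use this estimate when $v>1/T$, and sum over $i$ and $t$. By \eqref{eq:leftover} and \eqref{eq:localinfo},
\begin{align*}
\sum_{t\in\cT_j}V_t\le2+2J+\frac{2J\,\tval(\alpha)}{\alpha}\cdot8853\beta.
\end{align*}
Lemma~\ref{lem:gap} now gives \eqref{eq:val}.

\paragraph{The policy disagreement bound.}
Assume $\dc<\infty$. Fix $i,l,t$, and put $S=S_{i,t}\cap\cD_l$ and $I=I_t(i,\omega_l)$. Then $v_t(i,\omega_l)=p_t(S)$. Let $V_t(S)$ be the contribution of the event $\{f_t\in S\}$ to $V_t$. For a context $x$, let
\begin{align*}
S_x=\{f\in S:a_f(x)\ne a_*(x),\ g_f(x,a_f(x))>\alpha\}.
\end{align*}
If $p_t(S_x)>0$, apply Definition~\ref{def:dc} to the law of $(f,a_f(x))$ under $p_t(\cdot\mid S_x)$. Optimizing $\gamma$ and multiplying by $p_t(S_x)$ gives
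\begin{align*}
\int_{S_x}g_f(x,a_f(x))\,dp_t(f)\le\Big(\dc\cdot\EE_{f,f'\sim p_t}\big[\ind\{f'\in S\}\,g_{f'}(x,a_f(x))^2\big]\Big)^{1/2}.
\end{align*}
The expectation on the right has $\mu$-average $p_t(S)I$. The contexts with $S_x\ne\varnothing$ have $\mu$-measure at most $\tpol(\varepsilon)\varepsilon_l$. By Cauchy--Schwarz and AM--GM,
\begin{align*}
V_t(S)\le\sqrt{\dc\cdot\tpol(\varepsilon)\,\varepsilon_l\,p_t(S)\,I}\le\alpha\varepsilon_lp_t(S)+\frac{\dc\cdot\tpol(\varepsilon)}{4\alpha}I.
\end{align*}
On $\cD_l$ we have $\varepsilon_l\le\varepsilon+2\mu(a_f\ne a_*)$, so the terms $\varepsilon_lp_t(S)$ sum over $i$ and $l$ to at most $\varepsilon+2w_t$. When $p_t(S)\le1/T$, we use $V_t(S)\le2/T$ instead. By \eqref{eq:leftover} and \eqref{eq:localinfo},
\begin{align*}
\sum_{t\in\cT_j}(V_t-2\alpha w_t)\le2+2J^2+\alpha\varepsilon T+\frac{J^2\dc\cdot\tpol(\varepsilon)}{4\alpha}\cdot4426\beta.
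\end{align*}
Lemma~\ref{lem:gap} now gives \eqref{eq:pol}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:relations}}

\begin{proof}
(a) The point mass at $f_*$ shows that $\varphi\ge0$, and $\rho_f\le2$ shows that $\varphi\le2$. Fix $x$ and omit it from the notation. Let $f,f'$ be independent with law $q$, and put $\ell=\EE g_{f'}(a_f)^2$. Since $\EE f'(a_{f'})=\EE f(a_f)$,
\begin{align}
\EE\rho_{f'}(a_f)=\EE\big[g_f(a_f)-g_{f'}(a_f)\big].\label{eq:identity}
\end{align}
By AM--GM, $-\EE g_{f'}(a_f)\le1/(2\gamma)+\gamma\ell/2$. By definition, $\EE g_f(a_f)\le\dc(x)/(2\gamma)+\gamma\ell/2$. Adding these proves the first bound. For $\gamma\le T$, apply the definition of $\dc_T$, with parameter $\gamma/T$, to $T$ independent copies of $(f,(x,a_f))$. Taking expectations and dividing by $T$ gives $\EE g_f(a_f)\le\dc_T/(4\gamma)+\gamma\ell/2$, which proves the second bound.

(b) Every star is an eluder sequence, so $\str\le\elu$. Let $\str=\str(\alpha)$ be finite, and fix $\nu,u,\sigma$ in the definition of $\tval(\alpha)$. Suppose that the set in that definition has measure $w>4\str\sigma^2/u^2$. It is then nonempty, so $\str\ge1$. Draw $2\str$ points $z_i$ independently from $\nu$ conditioned on this set. For each point choose a witnessing function $f_i$ that depends only on $z_i$. Then
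\begin{align*}
\EE\sum_{k\ne i}g_{f_i}(z_k)^2\le2\str\sigma^2/w<u^2/2.
\end{align*}
Each index thus satisfies $\sum_{k\ne i}g_{f_i}(z_k)^2\le u^2$ with probability greater than $1/2$. In some outcome more than $\str$ indices do so. They form a star, which is a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
We use a change of measure in the manner of \citet{lai1985asymptotically}. Let $x_t=d_t$, $\cA(x)=\{0,1,\ldots,x\}$ and $\Delta_x=\min\{1,x/\gamma\}$. All functions vanish at action $0$ and at infeasible actions. For $1\le a\le x$, put $f^{(0)}(x,a)=-\Delta_x$. For $1\le i\le M$, put $f^{(i)}(x,a)=\Delta_x$ if $a\equiv i\pmod x$, and $f^{(i)}(x,a)=-\Delta_x$ otherwise. At context $x$ these functions are linear in the indicators of $x$ actions, so $\dc(x)\le x$. When there is a single context $x=d$, an eluder sequence cannot repeat a point or contain action $0$, so $\elu\le d$.

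Let $X_n=\sum_{t\le n}\Delta_{x_t}\ind\{a_t\ne0\}$, which is the regret under $f^{(0)}$, and let $E=\{X_T\le B\}$. Write $\PP_i$ for the law under $f^{(i)}$. By assumption $\PP_0(E)\ge1/2$. On $E$, the regret under any $f^{(i)}$ with $i\ge1$ is at least $2R-B>R$. It therefore suffices to rule out that $\PP_i(E)\le\delta$ for all $i\ge1$.

Stop the interaction when an action first makes $X_t>B$, before its reward is revealed. The stopped record determines $E$. Let $K_i$ be the Kullback--Leibler divergence of its law under $f^{(0)}$ from its law under $f^{(i)}$. One observation of a pair on which the two functions differ contributes $8\Delta_{x_t}^2$. By the chain rule,
\begin{align*}
\frac1M\sum_{i=1}^MK_i=\EE_0\sum_{t:X_t\le B}\frac{8\Delta_{x_t}^2}{d_t}\ind\{a_t\ne0\}\le\frac{8B}\gamma<\frac14\log(1/\delta),
\end{align*}
where $\EE_0$ is expectation under $\PP_0$. If $\PP_i(E)\le\delta$, data processing gives $K_i\ge\frac12\log(1/\delta)-\log2\ge\frac14\log(1/\delta)$. This cannot hold for every $i$.
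\end{proof}

\section{Proof of Lemmas in Appendix~\ref{app:main}}

We repeatedly use $e^u\le1+2u$ and $e^{-u}\le1-u/2$ for $u\in[0,1]$.

\subsection{Proof of Lemma~\ref{lem:stage}}

\begin{proof}
\emph{Lower bound on the normalizer.}
Let $\bar g$ be the mean of $g_f$ under $p_0(\cdot\mid\cF_{1/T})$, so that $|\bar g|\le1/T$. By Assumption~\ref{ass:noise}, $\exp\big(-\sum_{s\le n}[2\epsilon_s\bar g(z_s)+\bar g(z_s)^2/2]\big)$ is a supermartingale. Except with probability $e^{-\beta}$, it never exceeds $e^\beta$. Jensen's inequality then gives, for all $n\le T$,
\begin{align*}
\log\int_{\cF_{1/T}}L_n\,dp_0\ge-D+2\sum_{s\le n}\epsilon_s\bar g(z_s)-\frac1T\ge-2\beta-\frac32.
\end{align*}
This proves (i), because the bonus lies in $[0,12\beta]$. For $f\in\cF_{1/T}$ we have $|\rho_f-\rho_{f_*}|\le2/T$. Since $\lambda_j\le1/4$, it follows that $b_n^j(f)\ge b_n^j(f_*)-1/2$. Using $\beta\ge2$, we obtain
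\begin{align}
\log Z_n^j\ge b_n^j(f_*)-3\beta.\label{eq:Zlower}
\end{align}

\emph{Upper bound on the normalizer.}
Fix $j$. If $t\notin\cT_j$, then $b_t^j=b_{t-1}^j$, and \eqref{eq:noise} gives $\EE_tZ_t^j\le Z_{t-1}^j$. If $t\in\cT_j$, then $b_t^j(f)-b_{t-1}^j(f)\le\lambda_j\rho_f(z_t)\le1/2$. Since $e^{-u/2}\le1-u/5$ on $[0,4]$,
\begin{align*}
\EE[Z_t^j\mid\cG_t]&\le Z_{t-1}^j\,\EE_{f\sim p_t}\exp\big(\lambda_j\rho_f(z_t)-g_f(z_t)^2/2\big)\\
&\le Z_{t-1}^j\,\EE_{f\sim p_t}\big[1+2\lambda_j\rho_f(z_t)-g_f(z_t)^2/5\big].
\end{align*}
Given $\cH_{t-1}$ and $z_t$, the sample $f_t'$ has law $p_t$. Hence $\EE_tZ_t^j\le Z_{t-1}^j\exp(2\lambda_jG_t-\ell_t/5)$. The process $Z_n^j\exp\big(\sum_{t\in\cT_j,t\le n}[\ell_t/5-2\lambda_jG_t]\big)$ is therefore a supermartingale started at $1$. Except with probability $e^{-\beta}$, Lemma~\ref{lem:ville} and \eqref{eq:Zlower} give
\begin{align}
b_T^j(f_*)+\frac15\sum_{t\in\cT_j}\ell_t\le4\beta+2\lambda_j\sum_{t\in\cT_j}G_t.\label{eq:balance}
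\end{align}

\emph{The stopping rule.}
Apply Lemma~\ref{lem:conc} to $\frac12Y_t\ind\{t\in\cT_j\}$. Except with probability $2e^{-\beta}$,
\begin{align*}
\sum_{t\in\cT_j}G_t\le2\sum_{t\in\cT_j}Y_t+4\beta,\qquad\sum_{t\in\cT_j}Y_t\le2\sum_{t\in\cT_j}G_t+2\beta.
\end{align*}
The stopping rule ensures $\sum_{t\in\cT_j}Y_t\le B_j+2$, so $\lambda_j\sum_{t\in\cT_j}G_t\le3\beta+1\le3.5\beta$. The right side of \eqref{eq:balance} is thus at most $11\beta$. In particular $b_T^j(f_*)$ is below the cap, and so it equals $\lambda_j\sum_{t\in\cT_j}\rho_{f_*}(z_t)$. This proves (ii). In a complete stage $B_j\le2\sum_{t\in\cT_j}G_t+2\beta$ and $B_j\ge4\beta$, which proves (iii). We excluded at most $1+3J\le4J$ events, each of probability at most $e^{-\beta}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gap}}

\begin{proof}
Fix a context and omit it from the notation. Let $f,f'$ be independent with law $p_t$, let $A=\{a_f\ne a_*\}$, and put $w=\PP(A)$. We split \eqref{eq:identity} according to $A$. Since $-u\le\alpha+u^2/(4\alpha)$,
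\begin{align*}
\EE\big[\ind_A(g_f(a_f)-g_{f'}(a_f))\big]\le2\alpha w+\EE\big[\ind_A(g_f(a_f)-\alpha)_+\big]+\frac{\EE[\ind_A\,g_{f'}(a_f)^2]}{4\alpha}.
\end{align*}
The contribution of $A^c$ is a covariance:
\begin{align*}
\EE\big[\ind_{A^c}(g_f(a_*)-g_{f'}(a_*))\big]&=\mathrm{Cov}\big(\ind_{A^c},g_f(a_*)\big)\le\sqrt{w(1-w)\,\EE g_{f'}(a_*)^2}\\
&\le\alpha w+\frac{\EE[\ind_{A^c}\,g_{f'}(a_f)^2]}{4\alpha}.
\end{align*}
Add the two estimates, and average over the context if $\EE_t$ does not condition on it. This gives
\begin{align*}
G_t\le3\alpha w_t+V_t+\frac{\ell_t}{4\alpha}=5\alpha w_t+(V_t-2\alpha w_t)+\frac{\ell_t}{4\alpha}.
\end{align*}
By the definition of the gap,
\begin{align}
\Delta m_t\le\rho_{f_*}(z_t)+\Delta\ind\{\gap(x_t)<\Delta\}.\label{eq:mistakes}
\end{align}
Apply Lemma~\ref{lem:conc} to $m_t\ind\{t\in\cT_j\}$ for each $j\le J$. On $\cE$, outside an event of probability $Je^{-\beta}$, we get $\sum_{t\in\cT_j}w_t\le22B_j/\Delta+2N_\Delta+2\beta$. For a complete stage, Lemma~\ref{lem:stage} now yields
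\begin{align*}
\frac{B_j}4\le\frac{110\alpha}{\Delta}B_j+10\alpha N_\Delta+10\alpha\beta+\frac{14\beta}{\alpha}+\sum_{t\in\cT_j}(V_t-2\alpha w_t).
\end{align*}
The claim follows because $110\alpha/\Delta\le1/8$, $80\alpha\le\Delta$ and $80\alpha\le1/\alpha$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}

\begin{proof}
Write $\lambda=\lambda_j$ and $b_n=b_n^j$. The supermartingales below are defined on the whole probability space. The event $\cE\cap\{\Delta N_\Delta\le B_j\}$ is used only in pathwise estimates.

\paragraph{Step 1: removing the dependence on the action.}
Let $y(x,f)$ be the point nearest to $f(x,a_*(x))$ in the interval of radius $\Delta$ around $f_*(x,a_*(x))$. It lies between these two values, and hence in $[-1,1]$. Define
\begin{align*}
c(x,f)=\big(f(x,a_f(x))-y(x,f)\big)_+\in[0,2],\qquad\bar c(f)=\EE_{x\sim\mu}c(x,f).
\end{align*}
Since $\rho_f\ge0$, we have $|\rho_f(x,a)-c(x,f)|\le|f(x,a)-y(x,f)|$. For $a=a_*(x)$, the right side equals $(|g_f(x,a)|-\Delta)_+$. For other actions it is at most $|g_f(x,a)|+\rho_{f_*}(x,a)+\Delta$. Put $\xi_t=\rho_{f_*}(z_t)+2\Delta m_t$. Using $|u|\le\Delta+u^2/(4\Delta)$ and $\lambda\le\Delta$, we obtain
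\begin{align}
\lambda\,|\rho_f(z_t)-c(x_t,f)|\le\lambda\xi_t+g_f(z_t)^2/4.\label{eq:clock}
\end{align}
On $\cE\cap\{\Delta N_\Delta\le B_j\}$, inequality \eqref{eq:mistakes} and Lemma~\ref{lem:stage}(ii) give
\begin{align}
\lambda\sum_{t\in\cT_j}\xi_t\le\lambda(33B_j+2\Delta N_\Delta)\le35\beta.\label{eq:xi}
\end{align}

\paragraph{Step 2: the groups.}
For $1\le i\le J$, put $c_i=2^{2-i}$ and $\tau_i=\lceil256\beta/(\lambda c_i)\rceil$. Partition $\cF$ into
\begin{align*}
\cC_i=\{f:c_i/2<\bar c(f)\le c_i\}\quad(i<J),\qquad\cC_J=\{f:\bar c(f)\le c_J\}.
\end{align*}
Let $\cW_i$ consist of the first $\tau_i$ rounds of stage $j$, or of all its rounds if there are fewer. The event $\{t\in\cW_i\}$ belongs to $\cH_{t-1}$.

Call $f\in\cC_i$ \emph{overdue} at round $t$ if stage $j$ has at least $\tau_i$ rounds before $t$ and $\lambda\sum_{s\in\cW_i}\rho_f(z_s)<12\beta$. Let $S_{i,t}$ be the set of members of $\cC_i$ that are not overdue at $t$. These sets are $\cH_{t-1}$-measurable and nonincreasing in $t$. Since $c_J\le2/T$, we have $\tau_J>T$, so no member of $\cC_J$ is ever overdue.

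\paragraph{Step 3: overdue functions have negligible mass.}
For $f\in\cC_i$, define
\begin{align*}
A_n(f)=\frac12\sum_{s\le n}g_f(z_s)^2+\lambda\sum_{s\in\cW_i,\,s\le n}\Big(\frac{\bar c(f)}2-c(x_s,f)\Big).
\end{align*}
Because $x_t$ is independent of $\cH_{t-1}$, we have $\EE_t\,e^{-\lambda c(x_t,f)}\le e^{-\lambda\bar c(f)/2}$. Averaging first over the noise by \eqref{eq:noise}, and then over the context, shows that $\int L_ne^{A_n}\,dp_0$ is a supermartingale started at $1$. Except with probability $e^{-\beta}$, it never exceeds $e^\beta$.

Suppose that $f\in\cC_i$ is overdue at $t$. Then $i<J$, so $\lambda\tau_i\bar c(f)/2\ge64\beta$. By \eqref{eq:clock} and \eqref{eq:xi},
\begin{align*}
\lambda\sum_{s\in\cW_i}c(x_s,f)\le12\beta+35\beta+\frac14\sum_{s<t}g_f(z_s)^2.
\end{align*}
Thus $A_{t-1}(f)\ge17\beta$. By Lemma~\ref{lem:stage}(i), the overdue functions have $p_t$-mass at most $e^{15\beta}e^{-17\beta}e^{\beta}=e^{-\beta}\le1/T$. This is \eqref{eq:leftover}.

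\paragraph{Step 4: contraction within a group.}
Fix $i$ and $\omega$. Write $I_t=I_t(i,\omega)$, $v_t=v_t(i,\omega)$ and $\chi_t=\ind\{t\in\cW_i\}$, and define
\begin{align*}
W_n=\int_{S_{i,n+1}}\omega\,L_n\,e^{b_n}\,dp_0.
\end{align*}
Then $W_0\le1$, and $\EE_tW_t\le W_{t-1}$ for $t\notin\cT_j$.

Let $t\in\cT_j$ and $f\in S_{i,t}$. If $\chi_t=0$, then $f$ has already reached the cap, and its bonus does not change. If $\chi_t=1$, its bonus increases by at most $\lambda\rho_f(z_t)$. In both cases \eqref{eq:clock} gives
\begin{align*}
b_t(f)-b_{t-1}(f)\le\lambda\chi_t\,c(x_t,f)+\lambda\xi_t+g_f(z_t)^2/4.
\end{align*}
Suppose that $W_{t-1}>0$, and let $q_t$ be the law proportional to $\omega p_t$ on $S_{i,t}$. Using $S_{i,t+1}\subseteq S_{i,t}$ and \eqref{eq:noise},
\begin{align*}
\EE[W_te^{-\lambda\xi_t}\mid\cG_t]&\le W_{t-1}\,\EE_{f\sim q_t}\exp\big(\lambda\chi_tc(x_t,f)-g_f(z_t)^2/4\big)\\
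&\le W_{t-1}\,\EE_{f\sim q_t}\big[1+2\lambda\chi_tc(x_t,f)-g_f(z_t)^2/8\big].
\end{align*}
The law $q_t$ is $\cH_{t-1}$-measurable, and $\bar c\le c_i$ on $\cC_i$. Therefore
\begin{align*}
\EE_t[W_te^{-\lambda\xi_t}]\le W_{t-1}\exp(2\lambda c_i\chi_t-I_t/8).
\end{align*}
This also holds when $W_{t-1}=0$, since then $W_t=0$. Consequently
\begin{align*}
W_n\exp\Big(\sum_{t\in\cT_j,\,t\le n}\big[I_t/8-\lambda\xi_t-2\lambda c_i\chi_t\big]\Big)
\end{align*}
is a supermartingale. Except with probability $e^{-\beta}$, it never exceeds $e^\beta$.

We have $2\lambda c_i\tau_i\le512\beta+1\le513\beta$. Together with \eqref{eq:xi} and $Z_{t-1}^j\ge e^{-3\beta}$, this gives, for $t\in\cT_j$,
\begin{align*}
v_t=\frac{W_{t-1}}{Z_{t-1}^j}\le\exp\Big(552\beta-\frac18\sum_{s\in\cT_j,\,s<t}I_s\Big).
\end{align*}
Take the last $t\in\cT_j$ with $v_t>1/T$, if there is one. Since $1/T\ge e^{-\beta}$, the sum in the last display is less than $4424\beta$. Adding $I_t\le4\le2\beta$ proves \eqref{eq:localinfo}. Steps 3 and 4 exclude $1+J|\Omega|$ events in total.
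\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[\citealp{ville1939}]\label{lem:ville}
If $(U_n)$ is a nonnegative supermartingale with $U_0\le1$, then $\PP(\sup_nU_n>e^\beta)\le e^{-\beta}$.
\end{lemma}

\begin{lemma}\label{lem:conc}
Let $u_t\in[0,1]$ be $\cH_t$-measurable, and put $\bar u_t=\EE_tu_t$. Each of the following holds with probability at least $1-e^{-\beta}$:
\begin{align*}
\sum_{t\le T}\bar u_t\le2\sum_{t\le T}u_t+2\beta,\qquad\sum_{t\le T}u_t\le2\sum_{t\le T}\bar u_t+\beta.
\end{align*}
\end{lemma}

\begin{proof}
We have $\EE_te^{-u_t}\le e^{-\bar u_t/2}$ and $\EE_te^{u_t}\le e^{2\bar u_t}$. Apply Lemma~\ref{lem:ville} to $\exp\sum_{t\le n}(\bar u_t/2-u_t)$ and to $\exp\sum_{t\le n}(u_t-2\bar u_t)$.
\end{proof}

\begin{lemma}[Counting argument of \citealp{russo2013eluder}]\label{lem:count}
If $\sum_{s<t}g_{f_t}(z_s)^2\le A$ for all $t\le T$, then for $0<\alpha\le2$,
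\begin{align*}
\sum_{t\le T}(|g_{f_t}(z_t)|-\alpha)_+\le(A/\alpha+2)\,\elu(\alpha).
\end{align*}
\end{lemma}

\begin{proof}
Fix $u\ge\alpha$, and process the rounds with $|g_{f_t}(z_t)|>u$ in order. Put each into the first bucket on whose current points $f_t$ has total squared error at most $u^2$. At most $A/u^2$ buckets can be skipped, so at most $A/u^2+1$ are used. Each bucket is an eluder sequence and has at most $\elu(\alpha)$ points. Integrating the resulting count over $u\in[\alpha,2]$ proves the claim.
\end{proof}

\end{document}
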